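# DP-SWEEP: A FOURTH-ROOT ENTROPY LAW FOR PRIVATE OPTIMIZATION VIA POST-PROCESSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DP-SGD, DP-Adam and DP-Muon receive the same Gaussian-noised gradients and differ only in how they post-process them. We study how much post-processing can achieve on smooth nonconvex objectives. We introduce DP-Sweep, which attains the stationarity guarantees of any finite family of steepest-descent geometries at one point and with one privacy budget. Combining geometries improves polynomially on the best previous general bound. The gradient in an arbitrary norm is controlled by the integral of the *fourth* root of the metric entropy of its test directions. For norms with enough entropy, we prove a matching lower bound, up to logarithms, against all algorithms whose iterates satisfy zero-concentrated differential privacy. For an $m\times n$ layer with $m\le n$, an efficient version makes the $k$-th singular value of the gradient $O((n/k)^{1/4}(N\sqrt\rho)^{-1/2})$ for all $k$ at once, where $N$ is the sample size and $\rho$ is the budget. This needs no low-rank assumption and is optimal up to constants for wide layers and $k\le cm$. Finally, we give a convex problem on which DP-Sweep needs $O(\sqrt{n/\rho})$ examples, while DP-SGD and exactly orthogonalized DP-Muon, with or without bias correction, need $\Omega(\sqrt{mn/\rho})$.

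## 1 INTRODUCTION

Private training usually clips per-example gradients, averages them and adds Gaussian noise (Abadi et al., 2016). Any optimizer can then be applied at no further privacy cost. Anonymous (2026) uses this freedom to define DP-Muon, which orthogonalizes the noisy momentum as in Muon (Jordan et al., 2024), and DP-MuonBC, which corrects the resulting bias. That work asks what a private optimizer can gain from matrix structure, but its bounds do not show a gain over DP-SGD at a fixed budget. Reported empirical gains range from large (Shanmugam et al., 2026) to marginal (Gaponov et al., 2026).

The best general guarantee we know is due to Gaponov et al. (2026). Measure a gradient by $\|g\|_S=\max_{v\in S}\langle g,v\rangle$, where $S$ has Euclidean radius $b$ and Gaussian width $w(S)$. For Euclidean-smooth objectives, the privacy term of steepest descent in this geometry is $\lambda\sqrt{b\,w(S)}$ up to logarithms, with $\lambda\propto(N\sqrt\rho)^{-1/2}$. For the Euclidean ball this is the classical rate $\lambda d^{1/4}$ (Wang et al., 2017). Other dimension reductions use constraints (Talwar et al., 2014), low-rank data (Song et al., 2021), sparse gradients (Ghazi et al., 2024) or greedy coordinate steps on convex losses (Mangold et al., 2023). Spectral denoising of private gradients has been tested empirically (Dadsetan & Rudzicz, 2025). The standard lower bound for private stationarity comes from a single mean estimation and decays like $1/N$ (Arora et al., 2023).

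This paper shows that steepest descent in a norm need not give the best guarantee in that norm. Suppose one of $e^H$ unit directions has slope $a$. Finding it costs noise precision $H/a^2$, and following it lowers the objective by about $a^2$. The progress per unit of privacy is therefore $a^4/H$. One Gaussian release can test many sets of directions, so an optimizer can take any step that beats a fixed exchange rate. When no such step remains, every direction of complexity $H$ has slope $O(\lambda H^{1/4})$.

**Our contributions.** First, we show that one private run attains the guarantees of all geometries in a given family. Second, we deduce an entropy bound for every norm and a bound on the whole spectrum of a matrix gradient. For the $\ell_4$ norm, the dimension factor falls from $d^{1/8}$ to a polylogarithm. Third, we prove lower bounds that allow arbitrary privacy mechanisms. Finally, we separate DP-Sweep from DP-SGD, DP-Muon and DP-MuonBC by a factor $\sqrt m$ in sample size.

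Several ingredients have precedents. Raising precision until a step is reliable appears in Byrd et al. (2012) and, under privacy, in Lee & Kifer (2018). Chaining is due to Dudley (1967), and we pass from global to local entropy as in Yang & Barron (1999). Our hard instance is a zero-chain (Carmon et al., 2020; Arjevani et al., 2023). Chains with an information cost at each stage appear in Xia & Yuan (2026) and Zhou (2026), and Menart & Nikolov (2025) study private oracles for convex problems. Our chain reuses a single block for all of its expensive stages and works in an arbitrary norm.

**Organization.** Section 2 presents the algorithm and its privacy guarantee. Sections 3 and 4 give the upper and lower bounds. Section 5 gives the separation. Proofs are in the appendices.

## 2 DP-SWEEP

**Setting.** Write $|\cdot|$ for the Euclidean or Frobenius norm. A dataset consists of differentiable losses $f_1,\dots,f_N$ on $\mathbb R^d$ with $|\nabla f_i|\le C$, so clipping at $C$ is inactive. The objective is
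$$f=f_0+\frac1N\sum_{i=1}^N f_i,\qquad f(0)-\inf f\le\Delta,$$
where $f_0$ is a public regularizer, possibly zero. As in the DP-Muon analysis, only $f$ is assumed smooth. Constants $c,c_1$ and those hidden by $\lesssim$ are universal unless stated otherwise.

**Gaussian releases.** Adjacent datasets differ in one loss. A mechanism is $\rho$-zCDP if its Rényi divergence of each order $a>1$ on adjacent datasets is at most $\rho a$. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun & Steinke, 2016). A *release of precision $\pi$* at $\theta$ is
$$G=\nabla f(\theta)+Z/\sqrt\pi,\qquad Z\sim\mathcal N(0,I_d).$$
It is $(2C^2\pi/N^2)$-zCDP. The total available precision is thus
$$I:=\frac{\rho N^2}{2C^2}.$$

**Geometries.** A geometry is a compact symmetric set $U_\alpha$ of directions with a constant $L_\alpha$ such that
$$f(\theta+tu)\le f(\theta)+t\langle\nabla f(\theta),u\rangle+L_\alpha t^2/2\qquad(u\in U_\alpha,\ t\in\mathbb R).\tag{1}$$
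The Euclidean ball, the cube and the operator-norm ball correspond to normalized gradient descent, sign descent and Muon. Each geometry also has a level $w_\alpha>0$, chosen to bound $\|Z\|_{U_\alpha}$ with high probability.

### 2.1 Algorithm

**Algorithm 1** DP-Sweep

**Require:** A finite family $(U_\alpha,L_\alpha,w_\alpha)$, gap $\Delta$, total precision $I$.

1. Set $\theta=0$ and $a_\alpha=2(\Delta L_\alpha w_\alpha^2/I)^{1/4}$. Discard each $\alpha$ with $a_\alpha^2>2\Delta L_\alpha$.
2. Let $\pi_\alpha$ be $w_\alpha^2/a_\alpha^2$ rounded up to an integer power of two.
3. **Sweep.** For each distinct value $\pi$ among the $\pi_\alpha$, in increasing order:
   - If another release of precision $\pi$ would take the total above $I$, return $\theta$.
   - Obtain a release $G$ of precision $\pi$ at $\theta$.
   - If $\|G\|_{U_\alpha}\ge2a_\alpha$ for some $\alpha$ with $\pi_\alpha=\pi$, take a maximizing $u\in U_\alpha$, set $\theta\leftarrow\theta-(a_\alpha/L_\alpha)u$, and start a new sweep.
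4. If a sweep ends without a step, return $\theta$.

### 2.2 Privacy Guarantee

**Theorem 2.1** (Privacy of DP-Sweep)**.** *The full transcript of Algorithm 1, including all iterates, is $\rho$-zCDP.*

The algorithm can be run as post-processing of a fixed number of full-batch releases with a fixed noise level. It therefore needs no new accountant; see Appendix A.

## 3 STATIONARITY BOUNDS FOR DP-SWEEP

Let $\hat\theta$ be the output and let $0<\omega\le1/2$.

**Theorem 3.1** (All geometries at once)**.** *Let $T_0=4\sqrt{\Delta I}\max_\alpha\sqrt{L_\alpha}/w_\alpha$. Suppose $\mathbb P(\exists\alpha:\|Z\|_{U_\alpha}>w_\alpha)\le\omega/T_0$. Then DP-Sweep makes at most $T_0$ releases. With probability at least $1-\omega$, we have $f(\hat\theta)\le f(0)$ and, for every $\alpha$,*
$$\|\nabla f(\hat\theta)\|_{U_\alpha}\le\min\Big\{6\big(\Delta L_\alpha w_\alpha^2/I\big)^{1/4},\ \sqrt{2\Delta L_\alpha}\Big\}.$$

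Up to constants, each geometry gets the rate it would get from the entire budget. The size of the family enters only logarithmically, through the union bound that defines $w_\alpha$.

**Arbitrary norms.** For a smoothness constant $L$, put
$$\lambda:=\Big(\frac{\Delta LC^2}{\rho N^2}\Big)^{1/4},\qquad\Lambda:=\frac{\Delta L\rho N^2}{C^2},\qquad\text{so that}\quad\lambda\Lambda^{1/4}=\sqrt{\Delta L}.$$
Assume $\Lambda\ge2$. Let $S$ be compact and symmetric with radius $b$. Let $\mathsf N(S,t)$ be the least number of Euclidean balls of radius $t$, centered in $S$, that cover $S$. Define
$$H(t):=\min\{\log\mathsf N(S,t),\Lambda\},\qquad\Phi(S):=\sup_{t>0}t\,H(t)^{1/4}.$$

**Theorem 3.2** (Fourth-root entropy bound)**.** *Suppose $\nabla f$ is $L$-Lipschitz in the Euclidean norm. With a family of geometries built from nets of $S$, with probability at least $1-\omega$,*
$$\|\nabla f(\hat\theta)\|_S\lesssim\lambda\Big(\int_0^bH(t)^{1/4}\,dt+b\log^{1/4}\frac\Lambda\omega\Big)\lesssim\lambda\,\Phi(S)\log\frac\Lambda\omega.$$
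*The algorithm makes at most $3\sqrt\Lambda$ releases.*

Sudakov's inequality $\log\mathsf N(S,t)\lesssim w(S)^2/t^2$ bounds the integral by $O(\sqrt{b\,w(S)})$, which recovers the previous rate. The integral can be much smaller. For the $\ell_{4/3}$ ball, $\log\mathsf N(S,t)\lesssim t^{-4}\log(2d)$ (Schütt, 1984). Hence
$$\|\nabla f(\hat\theta)\|_4\lesssim\lambda\log^{1/4}(2d)\log(\Lambda/\omega),$$
whereas $\sqrt{b\,w(S)}\asymp d^{1/8}$.

**Matrix layers.** Nets may be exponentially large, but matrices admit an efficient family. On $\mathbb R^{m\times n}$ with $m\le n$, let $U_k$ be the set of partial isometries of rank $k$. Then $\|G\|_{U_k}$ is the sum of the top $k$ singular values, and the maximizer is the rank-$k$ polar factor. The choice $k=m$ is Muon. One SVD per release serves all $k$.

Say that $f$ is $(L,p)$-smooth if $\nabla f$ is $L$-Lipschitz from the Schatten-$p$ norm to its dual. The case $p=2$ is Euclidean smoothness, and $p=\infty$ is the assumption in the DP-Muon analysis. Put
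$$\vartheta:=\tfrac12(1-1/p),\qquad r_k:=\min\big\{\lambda n^{1/4}k^{-\vartheta},\ \sqrt{\Delta L}\,k^{-2\vartheta}\big\}.$$

**Corollary 3.3** (The whole gradient spectrum)**.** *Let $f$ be $(L,p)$-smooth with $2\le p\le\infty$, and let $n\ge\log(\Lambda/\omega)$. With the family $U_1,\dots,U_m$, with probability at least $1-\omega$,*
$$\sigma_k\big(\nabla f(\hat\theta)\big)\lesssim r_k\qquad\text{for all }1\le k\le m.$$

For $p=\infty$, summing over $k$ gives the fixed-budget nuclear-norm rate of private Muon, $\lambda(m^2n)^{1/4}$. For $p=2$, a single output satisfies all the following Schatten-$q$ bounds, with constants depending on $q$.

| Range | Steepest descent tuned to $q$ | DP-Sweep |
|---|---|---|
| $1\le q\le2$ | $\lambda n^{1/4}m^{1/q-1/4}$ | $\lambda n^{1/4}m^{1/q-1/4}$ |
| $2<q<4$ | $\lambda n^{1/4}m^{1/(2q)}$ | $\lambda n^{1/4}m^{1/q-1/4}$ |
| $q=4$ | $\lambda n^{1/4}m^{1/8}$ | $\lambda(n\log 2m)^{1/4}$ |
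| $q>4$ | $\lambda n^{1/4}m^{1/(2q)}$ | $\lambda n^{1/4}$ |

Suppose the top $s$ singular values of the final gradient carry half of its squared Frobenius norm. Then $|\nabla f(\hat\theta)|\lesssim\lambda(sn)^{1/4}$, so $sn$ replaces the parameter count $mn$. The algorithm does not need to know $s$.

## 4 LOWER BOUNDS FOR ALGORITHMS WITH PRIVATE ITERATES

Consider an algorithm that adaptively queries $T$ points. At each point it sees the exact value and gradient of every loss, and it outputs its last query $\hat\theta$. Call it *iterate-private* if its query sequence is $\rho$-zCDP over datasets of $C$-Lipschitz losses. Its internal state and privacy mechanism are unrestricted. In particular, it may use correlated noise, gradient differences or any clipping rule.

In this section assume $\rho\le1$ and $\Delta L\le C^2$, and put $\ell=\log(2T\Lambda)$. An *instance* is a regularizer and a dataset that satisfy the bounds $C$ and $\Delta$.

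**Theorem 4.1** (The entropy bound is necessary)**.** *Let $S$ be compact and symmetric. Choose $t_*$ with $t_*^4H(t_*)\ge\Phi(S)^4/2$, and suppose $H(t_*)\ge c_1\Lambda^{1/3}\ell^2$. Every iterate-private algorithm has an $L$-smooth instance, with $f_0$ a multiple of $|\theta|^2$, on which*
$$\|\nabla f(\hat\theta)\|_S\ge c\,\lambda\,\Phi(S)/\sqrt\ell$$
*with probability at least $1/2$.*

*If only $H(t_*)\ge c_1\ell$, the same bound holds for a set $S^+=S\cup\{\pm t_*e_i\}_{i\le D}$. Here the $e_i$ are additional coordinates, and $\Phi(S^+)\lesssim\Phi(S)$.*

Under the entropy condition, $\lambda\Phi(S)$ is therefore the minimax rate up to logarithms among algorithms with polynomially many queries. For singular values there is no logarithmic gap.

**Theorem 4.2** (Optimality of the spectral bound)**.** *Let $2\le p\le\infty$, $1\le k\le cm$ and $kn\ge c_1\Lambda^{1/3}\ell^2$. Every iterate-private algorithm has an $(L,p)$-smooth instance with $f_0=0$ on which $\sigma_k(\nabla f(\hat\theta))\ge c\,r_k$ with probability at least $1/2$.*

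Both theorems concern smoothness of the average loss. When every individual loss is $L$-smooth, privatizing gradient differences gives a better exponent (Arora et al., 2023).

## 5 SEPARATION FROM DP-SGD, DP-MUON AND DP-MUONBC

We now show that the advantage holds for the algorithms themselves as well as for their bounds. Give every example the loss
$$f(W)=\chi\Big(1+\sqrt{1+|W|^2}-2W_{11}\Big),\qquad\chi(t)=\int_0^t\min\{s_+,1\}\,ds.\tag{2}$$
It is convex, with $C=3$, $L=10$ and $\Delta=3/2$.

The competing methods start at zero and take $T$ steps. They use full or Poisson batches of expected size $B$, any clipping threshold, noise multiplier $\sigma$, and momentum $M_t=\beta M_{t-1}+\widetilde G_t$ with $0\le\beta<1$. The update direction is one of the following:

- $M_t$, for DP-SGD;
- the exact polar factor of $M_t$, for DP-Muon;
- the antithetic correction of that polar factor, with any number of probes and strength $\zeta\in[0,2]$, for DP-MuonBC.

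Stepsizes are deterministic and nonnegative. The output is any fixed convex combination $\hat W$ of the iterates.

**Theorem 5.1** (Polynomial separation)**.** *Let $n\ge2m$, $m\ge c_1$ and $TB^2/\sigma^2\le c\,mn$. On (2), each of these methods has $|\nabla f(\hat W)|\ge1$ with probability at least $c$. Under the conditions of Corollary 3.3, DP-Sweep has $|\nabla f(\hat\theta)|\lesssim(n/(\rho N^2))^{1/4}$ with probability at least $1-\omega$.*

With full batches, $TB^2/\sigma^2=\rho N^2/2$. To succeed with high probability the three methods thus need $N\gtrsim\sqrt{mn/\rho}$, while $N\gtrsim\sqrt{n/\rho}$ suffices for DP-Sweep. Full orthogonalization moves along all $m$ singular directions, including those that contain only noise. Correcting its mean does not remove that movement.

## 6 CONCLUSION AND FUTURE DIRECTIONS

Post-processing can exploit matrix structure to gain a polynomial factor over DP-SGD at equal privacy. The achievable stationarity follows a fourth-root entropy law, and in the ranges of Section 4 no other mechanism with private iterates improves on it beyond logarithms. Our upper bounds use full batches, inactive clipping and known smoothness constants, and we have not tested DP-Sweep empirically. Our lower bounds do not cover hidden iterates or general $(\varepsilon,\delta)$-DP. Removing these restrictions, and closing the logarithmic gap for general norms, are left for future work.

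## REFERENCES

M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

Anonymous. DP-Muon: Differentially private optimization via matrix-orthogonalized momentum. Under review, 2026.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

R. Byrd, G. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

A. Dadsetan and F. Rudzicz. Sample-efficient differentially private fine-tuning via gradient matrix denoising. Preprint, 2025.

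K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

T. Figiel, J. Lindenstrauss, and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.

A. Gaponov, G. Malinovsky, E. Shulgin, and P. Richtárik. How does Muon work in private deep learning? arXiv:2610.24736, 2026.

B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, and P. Manurangsi. Differentially private optimization with sparse gradients. *NeurIPS*, 2024.

N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks, 2024.

J. Lee and D. Kifer. Concentrated differentially private gradient descent with adaptive per-iteration privacy budget. *KDD*, 2018.

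P. Mangold, A. Bellet, J. Salmon, and M. Tommasi. High-dimensional private empirical risk minimization by greedy coordinate descent. *AISTATS*, 2023.

M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. Preprint, 2025.

C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory*, 1984.

S. Shanmugam, N. Barnes, and K. Taylor. Spectral gradient orthogonalization improves differentially private training at scale. arXiv:2608.17415, 2026.

S. Song, T. Steinke, O. Thakkar, and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.

K. Talwar, A. Thakurta, and L. Zhang. Private empirical risk minimization beyond the worst case. Preprint, 2014.

D. Wang, M. Ye, and J. Xu. Differentially private empirical risk minimization revisited. *NeurIPS*, 2017.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

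Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

## A PROOFS FOR DP-SWEEP

### A.1 Proof of Theorem 2.1

Every $\pi_\alpha$ is an integer multiple of the smallest one, $\pi_{\min}$. A release of precision $\pi$ is the average of $\pi/\pi_{\min}$ releases of precision $\pi_{\min}$ at the same point. The algorithm therefore post-processes $\lfloor I/\pi_{\min}\rfloor$ such releases at adaptively chosen points, ignoring any that it does not use. Composition gives the parameter $2C^2I/N^2=\rho$. □

### A.2 Proof of Theorem 3.1

There are at most $I/\pi_{\min}\le I\max_\alpha a_\alpha^2/w_\alpha^2=T_0$ releases, each with fresh noise. With probability at least $1-\omega$, every release satisfies $\|Z\|_{U_\alpha}\le w_\alpha$ for all $\alpha$. Work on this event. A release of precision $\pi_\alpha$ then has
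$$\|G-\nabla f(\theta)\|_{U_\alpha}\le a_\alpha.$$

If geometry $\alpha$ triggers a step, then $\langle\nabla f(\theta),u\rangle\ge a_\alpha$. By (1), the objective falls by at least $D_\alpha:=a_\alpha^2/(2L_\alpha)$. The precisions in a sweep are distinct powers of two. So the sweep up to level $\pi_\alpha$ costs at most
$$2\pi_\alpha\le\frac{4w_\alpha^2}{a_\alpha^2}=\frac{I}{2\Delta}D_\alpha.$$
The decreases sum to at most $\Delta$, so all sweeps that end in a step together cost at most $I/2$. Every retained geometry has $D_\alpha\le\Delta$, so any one further sweep costs at most $I/2$.

Thus the budget never stops the algorithm, and the last sweep tests every retained geometry without a step. This gives $\|\nabla f(\hat\theta)\|_{U_\alpha}\le3a_\alpha$ for those geometries. Since $f(\hat\theta)-\inf f\le\Delta$, optimizing (1) over $t$ and $u$ gives $\|\nabla f(\hat\theta)\|_{U_\alpha}\le\sqrt{2\Delta L_\alpha}$ for every $\alpha$. For a discarded geometry this is less than $a_\alpha$. □

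### A.3 Proof of Theorem 3.2

Let $J=\lceil\log_2\Lambda\rceil$, $t_j=b2^{-j}$ and $S_0=\{0\}$. For $1\le j\le J$, let $S_j$ be a minimal $t_j$-net of $S$. Let $U_j$ consist of the unit vectors $\pm(v-v')/|v-v'|$ with $v\in S_j$, $v'\in S_{j-1}$ and $v\ne v'$. Then $|U_j|\le2\mathsf N(S,t_j)^2$. Take
$$L_j=L,\qquad w_j^2=2\log\big(6J\sqrt\Lambda\,\mathsf N(S,t_j)^2/\omega\big).$$
Since $w_j\ge1$, we have $T_0\le3\sqrt\Lambda$. A union bound verifies the hypothesis of Theorem 3.1. Writing $g=\nabla f(\hat\theta)$, we get
$$\|g\|_{U_j}\lesssim\lambda\big(H(t_j)+\log(\Lambda/\omega)\big)^{1/4},\qquad|g|\le\sqrt{2\Delta L}=\sqrt2\,\lambda\Lambda^{1/4}.$$

For $v\in S$, let $v_j$ be a nearest point of $S_j$. Then $|v_j-v_{j-1}|\le3t_j$, so
$$\langle g,v\rangle\le\sum_{j=1}^J3t_j\|g\|_{U_j}+t_J|g|.$$
The last term is $O(b\lambda)$. Since $H$ is nonincreasing, $\sum_jt_jH(t_j)^{1/4}\le2\int_0^bH^{1/4}$. This proves the first inequality.

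For the second, the integral over $[0,b\Lambda^{-1/4}]$ is at most $b$. On the remaining interval use $H(t)^{1/4}\le\Phi(S)/t$. Finally, symmetry gives $\mathsf N(S,b/2)\ge2$, so $b\lesssim\Phi(S)$. □

### A.4 Proof of Corollary 3.3

Take $L_k=Lk^{2/p}$ and $w_k=kw$, where $w=2\sqrt n+\sqrt{2\log(3\sqrt\Lambda/\omega)}\lesssim\sqrt n$. Again $T_0\le3\sqrt\Lambda$. We have $\|Z\|_{U_k}\le k\|Z\|_{\rm op}$ and $\mathbb P(\|Z\|_{\rm op}>2\sqrt n+t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001). Apply Theorem 3.1 and use $k\sigma_k(g)\le\|g\|_{U_k}$. □

## B PROOFS OF THE LOWER BOUNDS

Both theorems follow from one construction, in which $\Lambda$ may be any positive number.

**Proposition B.1** (Repeated identification)**.** *Let $\rho\le1$, $\Delta L\le C^2$ and $h\ge\max\{16,2\log T\}$. Put*
$$K=\lceil\sqrt{\Lambda/h}\rceil,\qquad M=\lceil\log_2(4TK^2)\rceil.$$
*Suppose $\mathbb R^d=E_0\oplus\dots\oplus E_K$ orthogonally, where for $j\ge1$ the space $E_j$ has dimension $M$ and unit ball $B_j$. Let $B_0$ be a compact convex symmetric subset of the unit ball of $E_0$. Suppose $B_0$ contains a $1/8$-separated set $P_0$ with $|P_0|\ge e^h$.*

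*Then every iterate-private algorithm has an $L$-smooth instance on which, with probability at least $1/2$,*
$$\max_{0\le j\le K}\|\nabla f(\hat\theta)\|_{B_j}\ge c\min\{\lambda h^{1/4},\sqrt{\Delta L}\}.$$
*The regularizer is a multiple of $|\theta|^2$. If $B_0$ is the unit ball, it can be taken to be zero.*

The instance has $K$ stages. At stage $j$ the algorithm must locate a hidden *lock* $u_j\in P_0$. This reveals a *key* $v_j\in E_j$, and reaching the key exposes the next lock. Only a small group of examples supplies gradients that point toward the locks.

### B.1 One block

For $j\ge1$, choose a $1/2$-separated set $P_j\subset B_j$ with $|P_j|\ge2^M$, which exists by a volume comparison. Fix $\kappa=10^{-3}$ and two smooth functions with bounded first and second derivatives:

- $\psi$ is nonincreasing, equals $1$ on $(-\infty,1]$ and equals $0$ on $[2,\infty)$;
- $\varphi$ is bounded and nonnegative, with $0\le\varphi'\le1$ and $\varphi'=1$ on $[-2,2]$.

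In any block $(E,B,P)$, let $Q=\{y\in E:\|y\|_B\le\kappa\}$. For $u\in P$ define
$$s_u(y)=4\operatorname{dist}(y-u,Q)^2/\kappa^2,\qquad q_u(y)=\varphi(\langle u,y\rangle).$$
Say that $y$ *touches* $u$ if $s_u(y)\le4$. This implies $\|y-u\|_B\le2\kappa$. Distinct $u,u'\in P$ satisfy $\|u-u'\|_B\ge|u-u'|^2/2\ge1/128$, because $(u-u')/2\in B$. Hence a point touches at most one element of $P$.

**Lemma B.2** (Stationarity in one block)**.** *Let $G=y-\nabla q_u(y)+\tau\nabla s_u(y)$, where $\tau\ge0$, and $\tau=0$ unless $y$ touches $u$. If $\|G\|_B\le\kappa$, then $s_u(y)=0$.*

*Proof.* Suppose $|\langle u,y\rangle|>2$. Then $\|y-u\|_B>1$, so $\tau=0$ and $\|G\|_B\ge|\langle u,G\rangle|>1$, a contradiction. Hence $\nabla q_u(y)=u$.

Write $y-u=z+\nu$, where $z$ is the projection of $y-u$ onto $Q$. Then $\nabla s_u(y)=8\nu/\kappa^2$, so $G=z+(1+8\tau/\kappa^2)\nu$. Since $\nu$ is normal to $Q$ at $z$, the point $G$ lies in $Q$ only if $\nu=0$. □

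### B.2 The chain

Write $\theta=(y,x_1,\dots,x_K)$. Draw $u_j\in P_0$ and $v_j\in P_j$ independently and uniformly for $1\le j\le K$. Put
$$s_j=s_{v_j}(x_j),\quad q_j=q_{v_j}(x_j),\quad p_j=\psi(s_j),\quad\bar p_j=\psi(s_j-2),\quad\gamma_j=p_{j-1}\prod_{i\ge j}(1-p_i),$$
with $p_0=1$. Let $A=\|\psi'\|_\infty\|\varphi\|_\infty$, and define $F=\frac12|\theta|^2-F_1-F_2-F_3$, where
$$F_1=\sum_j\big[A(4-s_j)_+^2+\bar p_jq_j\big],\qquad F_2=\sum_j\gamma_j(1-\bar p_j)\,\psi(s_{u_j}(y))\,q_j,\qquad F_3=\sum_j\gamma_j\,q_{u_j}(y).$$

**Lemma B.3** (Regularity)**.** *The gradients of $F_1,F_2,F_3$ are $O(1)$-Lipschitz. Moreover, $|\nabla F_1|\lesssim\sqrt K$, $|\nabla F_2|+|\nabla F_3|\lesssim1$ and $F(0)-\inf F\lesssim K$.*

*Proof.* Differentiate along a line with unit direction $(\xi_0,\dots,\xi_K)$. All functions involved have locally Lipschitz first derivatives, so it suffices to bound second derivatives almost everywhere.

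The squared distance to a convex set has a $2$-Lipschitz gradient, and $\nabla s_u$ is bounded where $s_u\le4$. Thus, in block $i$, each of $\psi(s_u)$, $\psi(s_u-2)$, $(4-s_u)_+^2$ and $q_u$ is bounded, has first derivative $O(|\xi_i|)$ and has second derivative $O(|\xi_i|^2)$. This proves the claims about $F_1$. Since $\psi\ge0$ and $\psi''$ is bounded, $\psi'^2\lesssim\psi$. Hence $|p_i'|\lesssim\sqrt{p_i}\,|\xi_i|$.

Toss independent coins with success probabilities $p_0,\dots,p_K$. Then $\gamma_j$ is the probability that the last success is coin $j-1$, so $\sum_j\gamma_j\le1$. Fix numbers $\epsilon_j\in[-1,1]$ and let $\Omega=\sum_j\epsilon_j\gamma_j$, which is multilinear in $p$. Coin $i$ affects the last success only when all later coins fail. Therefore, for $1\le i<l$,
$$|\partial_{p_i}\Omega|\le2\Pi_i,\qquad|\partial_{p_i}\partial_{p_l}\Omega|\le2\Pi_{il},\tag{3}$$
where $\Pi_i=\prod_{r>i}(1-p_r)$ and $\Pi_{il}=\prod_{r>i,\,r\ne l}(1-p_r)$.

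The sums $\sum_ip_i\Pi_i$ and $\sum_{i<l}p_ip_l\Pi_{il}$ are at most one, since each adds probabilities of disjoint events. Cauchy–Schwarz gives
$$|\Omega'|\lesssim\sum_i\sqrt{p_i}\,\Pi_i|\xi_i|\le1,\qquad|\Omega''|\lesssim\sum_i|\xi_i|^2+\sum_{i<l}\sqrt{p_ip_l}\,\Pi_{il}|\xi_i||\xi_l|\le2.$$
The $\epsilon_j$ were arbitrary, so $\sum_j(|\gamma_j'|+|\gamma_j''|)\lesssim1$. The product rule now proves the claims about $F_2$ and $F_3$. Finally, $0\le F_1+F_2+F_3\lesssim K$. □

**Lemma B.4** (No early stationary point)**.** *If $\|\nabla F(\theta)\|_{B_j}\le\kappa$ for all $0\le j\le K$, then $x_K$ touches $v_K$.*

*Proof.* First suppose $s_i\in[1,2]$ for some $i$. Then $\bar p_i=1$ nearby, and $x_i$ enters $F_2+F_3$ only through $p_i$. So $\nabla_{x_i}F=x_i-\nabla q_i+\tau\nabla s_i$, where (3) gives
$$\tau=2A(4-s_i)-\psi'(s_i)\,\partial_{p_i}(F_2+F_3)\ge4A-4\|\psi'\|_\infty\|\varphi\|_\infty=0.$$
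Lemma B.2 forces $s_i=0$, a contradiction. Hence every $p_i$ is locally constant and equals $0$ or $1$.

Now suppose $x_K$ does not touch $v_K$, so $p_K=0$. Then some $\gamma_j$ equals one, all the others vanish, and $p_j=0$. We have
$$\nabla_yF=y-\nabla q_{u_j}(y)-(1-\bar p_j)\,q_j\,\psi'(s_{u_j}(y))\,\nabla s_{u_j}(y).$$
Since $\psi'\le0$, Lemma B.2 gives $s_{u_j}(y)=0$. Thus $\psi(s_{u_j}(y))=1$, and the coefficients of $q_j$ in $F_1$ and $F_2$ sum to one. It follows that
$$\nabla_{x_j}F=x_j-\nabla q_j+2A(4-s_j)_+\nabla s_j.$$
Lemma B.2 gives $s_j=0$, so $p_j=1$, a contradiction. □

### B.3 Proof of Proposition B.1

**Datasets.** Let $N_1=\min\{N,\lfloor\sqrt{Kh/(16\rho)}\rfloor\}\ge1$. In the dataset $\mathcal D'$, every loss is $-F_1-F_2$. Obtain $\mathcal D$ by subtracting $(N/N_1)F_3$ from $N_1$ of these losses. With $f_0=\frac12|\theta|^2$, the objective of $\mathcal D$ is $F$.

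Rescale every function $g$ to $(a^2/L')\,g(L'\theta/a)$, where $L'=c'L$ and $a=c''\sqrt{\Delta L/K}$. Choose $c'$ small and then $c''$ small. By Lemma B.3, the objective is $L$-smooth with gap at most $\Delta$. Each loss has Lipschitz constant at most a constant times
$$a\Big(\sqrt K+\frac N{N_1}\Big)\lesssim c''\Big(\sqrt{\Delta L}+\frac{C\sqrt{\Lambda/h}}K\Big)\le2c''C,$$
so all losses are $C$-Lipschitz. Gradients are multiplied by $a\gtrsim\min\{\lambda h^{1/4},\sqrt{\Delta L}\}$.

We return to the unscaled variables. By Lemma B.4, it suffices to show that the output on $\mathcal D$ touches $v_K$ with probability at most $1/2$, averaged over the locks and keys. Suppose not. Let $\mathcal E$ be the event that every $u_j$ is touched by some query.

**The event $\mathcal E$ is likely on $\mathcal D$.** Fix $j$. Form $\mathcal D^{(j)}$ from $\mathcal D$ by setting to zero the factor $\psi(s_{u_j}(y))$ and, for all $i\ge j$, the quantities $p_i$, $\bar p_i$ and $(4-s_i)_+$. This dataset does not depend on $v_j,\dots,v_K$.

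Run the algorithm on $\mathcal D$ and $\mathcal D^{(j)}$ with the same coins. The queries agree up to and including the first one that touches any of $u_j,v_j,\dots,v_K$. If the run on $\mathcal D$ touches $v_K$ but never $u_j$, then the run on $\mathcal D^{(j)}$ touches some $v_i$ with $i\ge j$. By independence, this has probability at most $TK2^{-M}$. Summing over $j$,
$$\mathbb P_{\mathcal D}(\mathcal E)\ge\tfrac12-TK^22^{-M}\ge\tfrac14.$$

**The event $\mathcal E$ is unlikely on $\mathcal D'$.** Fix the coins and the keys. On $\mathcal D'$, the answer to a query depends on $u_j$ only if the query touches $u_j$. On $\mathcal E$, let $\tau_j\in\{1,\dots,T\}$ be the first time this happens.

These times determine the locks. Indeed, we can replay the run, and at time $\tau_j$ read off $u_j$ as the unique element of $P_0$ that the query touches. So at most $T^K$ tuples of locks lie in $\mathcal E$, and
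$$\mathbb P_{\mathcal D'}(\mathcal E)\le(T/|P_0|)^K\le e^{-Kh/2}.$$

**Privacy.** A $\rho$-zCDP mechanism is $\rho N_1^2$-zCDP for datasets that differ in $N_1$ records (Bun & Steinke, 2016, Proposition 1.9). Apply this for each choice of locks and keys. The two joint laws of locks, keys and queries then have Kullback–Leibler divergence at most $\rho N_1^2\le Kh/16$. Data processing with the event $\mathcal E$ shows that the divergence is at least $Kh/8-\log2$. This is a contradiction, since $Kh\ge16$.

**Removing the regularizer.** Suppose $B_0$ is the unit ball. In each block, replace $\frac12|x|^2$ by the Huber function that agrees with it for $|x|\le R$ and has radial slope $R$ beyond. Each block gradient of $F_1+F_2+F_3$ is $O(1)$. For a large constant $R$, any block with $|x|\ge R$ therefore has gradient norm above $\kappa$, so Lemma B.4 still holds. The new term is $O(\sqrt K)$-Lipschitz and can be included in every loss. □

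### B.4 Proof of Theorem 4.1

**A local packing.** Write $H=H(t_*)$. The choice of $t_*$ gives $H(2t_*)\le H/8<\Lambda$, so $\log\mathsf N(S,2t_*)\le H/8$. A maximal $t_*$-separated subset of $S$ has at least $e^H$ points. At least $e^{7H/8}$ of them lie within $2t_*$ of a single $v_0\in S$. Subtract $v_0$ from these points and divide by $2t_*$. This gives a $1/2$-separated subset $P$ of the unit ball. The body $B=\operatorname{conv}(\pm P)$ satisfies $t_*B\subset\operatorname{conv}S$.

Set $h=H/2$, take $K$ and $M$ from Proposition B.1, and let $D=KM$. Then $M\lesssim\ell$. If $H\ge c_1\Lambda^{1/3}\ell^2$ with $c_1$ large, then $D\lesssim\Lambda^{1/3}\ell$ and $(64D)^D\le e^{3H/8}$.

**Room for the keys.** Suppose $e_1,\dots,e_i$ are orthonormal, with $0\le i\le D$ and each $e_l/8\in B$. Let $\Pi$ be the projection onto their span. Partition $[-1,1]^i$ into cubes of side $1/(32D)$. One cube contains the coordinates of $\Pi v$ for at least $e^{H/2}$ points $v\in P$. Fix one such point $v'$, and let $P^{(i)}$ consist of the vectors
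$$\tfrac25(\mathrm{Id}-\Pi)(v-v')$$
for all those $v$.

Each cube has $\ell_1$ diameter at most $1/32$, so $\Pi(v-v')\in B/4$. Also $v-v'\in2B$. Hence $P^{(i)}\subset B$. This set is orthogonal to $e_1,\dots,e_i$, contains zero, and has separation at least $\frac25(\frac12-\frac1{32})>\frac18$. Normalizing any nonzero element gives $e_{i+1}$ with $e_{i+1}/8\in B$.

Continue until $i=D$. Split $e_1,\dots,e_D$ into bases of $E_1,\dots,E_K$, and let $E_0$ be their orthogonal complement. Take $P_0=P^{(D)}$ and $B_0=\operatorname{conv}(\pm P_0)$. Then
$$\|g\|_S\ge t_*\|g\|_B\ge\frac{t_*}{8\sqrt M}\max_j\|g\|_{B_j}.$$
Since $h\le\Lambda$, Proposition B.1 gives $\|\nabla f(\hat\theta)\|_S\gtrsim t_*\lambda H^{1/4}/\sqrt\ell\gtrsim\lambda\Phi(S)/\sqrt\ell$.

**Additional coordinates.** If only $H\ge c_1\ell$, take $P_0=P$ and let $e_1,\dots,e_D$ be new coordinates. The same argument gives the bound for $S^+$. Covering $S^+$ takes at most $2D$ extra balls, and at most one extra ball when $t\ge2t_*$. A single ball suffices when $t\ge4b$, because $t_*\le2b$. Since $\log(2D)\lesssim\ell\lesssim H$,
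$$\Phi(S^+)\lesssim\Phi(S)+t_*\log^{1/4}(2D)+b\lesssim\Phi(S).\qquad\square$$

### B.5 Proof of Theorem 4.2

We use Milman's form of Dvoretzky's theorem (Figiel et al., 1977). Suppose a norm on $\mathbb R^{D'}$ has maximum $b'$ and mean $\mu'$ on the unit sphere. Then it is at least $\mu'|x|/2$ on some subspace of dimension at least $cD'(\mu'/b')^2$.

For the nuclear norm on $\mathbb R^{k'\times n}$ with $k'\le n$, we have $b'=\sqrt{k'}$. Also $\mu'\gtrsim\sqrt{k'}$, because $\mathbb E\|Z\|_*\ge(\mathbb E|Z|)^2/\mathbb E\|Z\|_{\rm op}\gtrsim k'\sqrt n$. So there is a subspace $E$ of dimension $D\gtrsim k'n$ on which $\|G\|_*\ge c_0\sqrt{k'}\,|G|$.

Take $k'=\lceil4k/c_0^2\rceil\le m$ and place $E$ in the first $k'$ rows. Since $\|G\|_*\le\sqrt k\,|G|+k'\sigma_k(G)$ on $E$,
$$\sigma_k(G)\ge\frac{c_0|G|}{2\sqrt{k'}}\qquad(G\in E).\tag{4}$$

Apply Proposition B.1 in $E$, with smoothness $L_E=L(k')^{2/p-1}\le L$, with $h=(D/2)\log2$, and with $B_0$ a unit ball. The hypothesis on $kn$ ensures that $h\ge\max\{16,2\log T\}$ and $KM\le D/2$. The required blocks and packing therefore exist.

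Extend the losses to $\mathbb R^{m\times n}$ by composing with the orthogonal projection $P_E$. Projecting the queries of an iterate-private algorithm gives an iterate-private algorithm on $E$. Since $|P_EV|\le(k')^{1/2-1/p}\|V\|_{S_p}$, the extended objective is $(L,p)$-smooth. Its gradient lies in $E$, and with probability at least $1/2$,
$$|\nabla f(\hat\theta)|\gtrsim\min\big\{\lambda(k^{2/p}n)^{1/4},\ \sqrt{\Delta L}\,k^{1/p-1/2}\big\}.$$
Combining this with (4) gives $\sigma_k\gtrsim r_k$. □

## C PROOF OF THEOREM 5.1

**The objective.** The gradient of (2) is $\chi'\cdot\big(W/\sqrt{1+|W|^2}-2e_1e_1^\top\big)$. The matrix in parentheses has Frobenius norm at most $3$, and its $(1,1)$ entry is at most $-1$. Thus $|\nabla f|\le3\sigma_1(\nabla f)$ everywhere, and Corollary 3.3 gives the bound for DP-Sweep.

If $W_{11}\le|W|/2$, then $\chi'=1$ and $|\nabla f(W)|\ge1$. We show that $\hat W$ satisfies this scale-invariant condition with constant probability.

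**Normalization.** Measure gradients in units of the noise standard deviation. Release $j$ is then a standard Gaussian matrix $Z_j$ plus a signal of norm at most $|\mathcal B_j|/\sigma$, where $\mathcal B_j$ is the batch. For $j\le t$ put
$$\nu_t^2=\sum_{i\le t}\beta^{2(t-i)},\qquad b_{tj}=\beta^{t-j}/\nu_t,\qquad X_t=\sum_{j\le t}b_{tj}Z_j,$$
and set $b_{tj}=0$ for $j>t$. Each $X_t$ is standard Gaussian, and
$$M_t=\nu_t(X_t+S_t),\qquad|S_t|\le\sum_jb_{tj}|\mathcal B_j|/\sigma.$$
This bound on $|S_t|$ is independent of the noises and probes.

Let $\mathcal Q(X)=X/\sqrt n$ for DP-SGD, and let $\mathcal Q$ be the polar factor otherwise. Up to a deterministic positive factor, the update is
$$O_t=(1+\zeta)\mathcal Q(X_t+S_t)-\frac\zeta{2J}\sum_{i=1}^J\sum_\pm\mathcal Q\big(X_t^{i,\pm}+\phi_tS_t\big).$$
Here $\phi_t=(1+\nu_t^{-2})^{-1/2}\le1$, and $X_t^{i,\pm}=\phi_t(X_t\pm R_{t,i}/\nu_t)$ with independent standard Gaussian probes $R_{t,i}$. Each $X_t^{i,\pm}$ is standard Gaussian. We take $\zeta=0$ for the uncorrected methods.

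We have $\hat W=-\sum_t\eta_tO_t$ with deterministic $\eta_t\ge0$. The case $\hat W\equiv0$ is immediate. Otherwise put $g_j=\sum_t\eta_tb_{tj}$ and rescale $\hat W$ so that $\sum_jg_j^2=1$. Let $V$ be $\sum_t\eta_tO_t$ with every $S_t$ replaced by zero.

**The signal has little effect.** Let $O$ and $O'$ be polar factors of $X$ and $X+S$. Write $X=PO$ with $P\succeq\sigma_m(X)I_m$. Since $O'O'^\top\preceq I_m$ and $\langle X+S,O'-O\rangle\ge0$,
$$\tfrac12\sigma_m(X)|O-O'|^2\le\langle X,O-O'\rangle\le\langle S,O'-O\rangle.$$
This gives the classical perturbation bound $|O-O'|\le2|S|/\sigma_m(X)$. For standard Gaussian $X$, we have $\mathbb E\,\sigma_m(X)^{-1}\le e\sqrt n/(n-m)\le2e/\sqrt n$ (Halko et al., 2011, Proposition 10.2). The map $X/\sqrt n$ is $n^{-1/2}$-Lipschitz. So for all three methods,
$$\mathbb E|\hat W+V|\lesssim\frac{B}{\sigma\sqrt n}\sum_jg_j\le\sqrt{\frac{TB^2}{\sigma^2n}}.\tag{5}$$

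**The noise has a large effect.** The map $\mathcal Q$ is odd, and $\mathbb E|\mathcal Q(X)|^2=m$. Suppose standard Gaussian matrices $X,X'$ have cross-covariance $r\,\mathrm{Id}$ with $r\in[0,1]$. The Hermite expansion then gives $\mathbb E\langle\mathcal Q(X),\mathcal Q(X')\rangle\le rm$.

The correlation of $X_s$ and $X_t$ is $\sum_jb_{sj}b_{tj}$. The correlation of $X_s^{i,\pm}$ and $X_t^{i,\pm}$ is nonnegative and no larger. Minkowski's inequality therefore gives
$$\mathbb E|V|^2\le(1+2\zeta)^2m\le25m.$$
The law of $V$ is invariant under row and column permutations, so $\mathbb EV_{11}^2\le25/n$.

Let $Y=\sum_jg_jZ_j$, which is standard Gaussian. For both choices of $\mathcal Q$, we have $\mathbb E\langle\mathcal Q(X),X\rangle\ge m\sqrt n/4$. For the polar factor this follows from $\mathbb E\sigma_m(X)\ge\sqrt n-\sqrt m$ (Davidson & Szarek, 2001). Gaussian conditioning gives
$$\mathbb E\langle V,Y\rangle=\mathbb E\langle\mathcal Q(X),X\rangle\sum_t\eta_t(1+\zeta-\zeta\phi_t)\sum_jb_{tj}g_j\ge\frac{m\sqrt n}4.$$
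Let $\pi_0=\mathbb P(|V|>\sqrt m/8)$. Split the expectation on this event, and apply Hölder's inequality with $\mathbb E|Y|^4\le4(mn)^2$:
$$\frac{m\sqrt n}4\le\frac{m\sqrt n}8+5\sqrt m\,\sqrt{2mn}\;\pi_0^{1/4}.$$
Thus $\pi_0$ is bounded below by a universal constant.

**Conclusion.** Take $c$ small and $c_1$ large. By (5) and Markov's inequality, both $|\hat W+V|$ and $|V_{11}|$ are at most $\sqrt m/64$ except with probability $\pi_0/2$. So with probability at least $\pi_0/2$,
$$\hat W_{11}\le\sqrt m/32\qquad\text{and}\qquad|\hat W|\ge7\sqrt m/64.$$
On this event $\hat W_{11}\le|\hat W|/2$, as required. □
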